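# How many neurons, time steps and spikes do recurrent Spiking Neural Networks need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform approximation by recurrent discrete-time leaky integrate-and-fire networks with arbitrary real weights, $N$ neurons, latency $T$, and at most $B$ spikes per input. Let $B\le T\le N$ and $\Lambda=B\log(2T/B)$. For every $s>0$, the optimal error on the $s$-Hölder ball over $[0,1]^d$ has the exact order $(N^2\Lambda)^{-s/d}$, provided that $\Lambda\ge C\log N\log(2B)$. The upper bound already holds for $\Lambda\ge C\log N$, a condition that is necessary up to the constant, and there the lower bound loses at most a power of $\log\log N$. For functions with a Lipschitz gradient, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-d/4})$ neurons and $O(\log(1/\varepsilon))$ time steps and spikes. The earlier recurrent construction uses order $\varepsilon^{-d/2}$ neurons and at least order $1/\varepsilon$ time steps and spikes. Without recurrent connections, every non-constant continuous target forces $BT\gtrsim 1/\varepsilon$, whatever the width and depth.

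## 1 Introduction

Spiking neural networks (SNNs) are expected to save energy because a silent neuron sends no messages. An approximation theorem supports this expectation only if it controls the number of spikes along with the size and the running time of the network.

For the discrete-time leaky integrate-and-fire (LIF) model, Nguyen et al. (2025) approximated Lipschitz functions of $d$ variables with $O(\varepsilon^{-d})$ neurons in one time step. Fono, Boche, and Kutyniok (2026), referred to as FBK below, added recurrent connections. Their Theorem 7 treats continuously differentiable functions and needs $O(\varepsilon^{-d/2})$ neurons when the gradient is Lipschitz. Its latency and its worst-case spike count, however, are at least of order $1/\varepsilon$. FBK left open whether recurrence can give networks that are both compact and energy-efficient. We show that it can, when energy is measured in spikes.

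**Contributions** We improve Theorem 7 of FBK in all three resources at once. The number of neurons drops below the square root of their bound, while latency and spike count become logarithmic. The result extends to every order of smoothness.

We then prove a lower bound for all depths, decay parameters and real weights. Under the conditions stated in the abstract, it matches the construction up to a constant. The resulting rate says that each of the $N^2$ synapses is worth as many bits as one spike train of length $T$ with $B$ spikes.

Finally, we show that no network without recurrent connections can have both logarithmic latency and a logarithmic spike count, unless the target is constant.

## 2 Methods

**Discrete-time Model** We use the model of FBK with scalar output. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $H=\mathbf 1_{[0,\infty)}$.

**Definition 1.** *A recurrent discrete-time SNN (RLIF-SNN) $\Phi$ has $L$ layers, latency $T$, decay parameters $\alpha,\beta\in[0,1]$, and real parameters $W^\ell,V^\ell,b^\ell,u^\ell(0)$. On input $x\in\mathbb R^d$, put $S^0(t)=x$. For $\ell\in[L]$ and $t\in[T]$, starting from $I^\ell(0)=S^\ell(0)=0$, let*

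$$
\begin{aligned}
I^\ell(t)&=\alpha I^\ell(t-1)+W^\ell S^{\ell-1}(t)+V^\ell S^\ell(t-1),\\
p^\ell(t)&=\beta u^\ell(t-1)+I^\ell(t)+b^\ell,\\
S^\ell(t)&=H(p^\ell(t)-\mathbf 1),\qquad u^\ell(t)=p^\ell(t)-S^\ell(t).
\end{aligned}
$$

*With real decoder parameters $a_t,W^{L+1},b^{L+1}$, the network realizes*

$$R(\Phi)(x)=\sum_{t=1}^T a_t\big(W^{L+1}S^L(t)+b^{L+1}\big).$$

**Resources** The spike budget counts all layers and time steps, and it must hold on every input.

**Definition 2.** *The class $\mathcal N(N,T,B)$ consists of all RLIF-SNNs with at most $N$ neurons in total and latency at most $T$ that emit at most $B$ spikes on each $x\in[0,1]^d$. For $1\le B\le T$, set*

$$\Lambda=B\log(2T/B).$$

Up to a constant factor, $\Lambda$ is the logarithm of the number of binary sequences of length $T$ with at most $B$ ones.

**Smoothness** As in FBK, we allow an arbitrary modulus of continuity.

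**Definition 3.** *For $f\in C^k([0,1]^d)$, let $\|f\|_{C^k}=\max_{|\gamma|\le k}\|\partial^\gamma f\|_\infty$ and*

$$\omega_f(h)=\max_{|\gamma|=k}\ \sup_{\|x-y\|_\infty\le h}|\partial^\gamma f(x)-\partial^\gamma f(y)|.$$

*For $s=k+\vartheta$ with $0<\vartheta\le1$, the Hölder ball $\mathcal H^s$ consists of all $f$ with $\|f\|_{C^k}\le1$ and $\omega_f(h)\le h^\vartheta$ for all $h>0$. The optimal error is*

$$\mathcal E_s(N,T,B)=\sup_{f\in\mathcal H^s}\ \inf_{\Phi\in\mathcal N(N,T,B)}\|R(\Phi)-f\|_\infty .$$

Unless stated otherwise, constants depend only on $d$ and on $k$ or $s$.

## 3 Results

**Approximation rates under a spike budget** One recurrent layer suffices for the upper bound. All proofs are in Appendix A.

**Theorem 4.** *Let $d\ge1$ and $k\ge0$. There is a constant $C$ with the following property. Let $N\ge2$ and $1\le B\le T\le N$ be integers with $\Lambda\ge C\log N$. For every $f\in C^k([0,1]^d)$ there is $\Phi\in\mathcal N(N,T,B)$ with $L=1$, $\alpha=\frac12$, $\beta=1$ and $a_t\equiv1$ such that*

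$$\|R(\Phi)-f\|_\infty\le C h^k\big(\omega_f(h)+h\|f\|_{C^k}\big),\qquad h=(N^2\Lambda)^{-1/d}.$$

Vector-valued targets are handled by placing one network per component side by side. The construction also applies to any other cube.

**Theorem 5.** *Let $d\ge1$ and $s>0$. There are $c,C>0$ such that the following holds for all integers $N\ge2$ and $1\le B\le T$.*

1. *If $T\le N^2$, then $\mathcal E_s(N,T,B)\ge c\,\big(N^2(\Lambda+\log N\log 2B)\big)^{-s/d}$.*
2. *If $T\le N$ and $\Lambda\ge C\log N$, then $\mathcal E_s(N,T,B)\le C\,(N^2\Lambda)^{-s/d}$.*

*In particular, if $T\le N$ and $\Lambda\ge C\log N\log 2B$, then*

$$\mathcal E_s(N,T,B)\asymp\Big(N^2B\log\frac{2T}{B}\Big)^{-s/d}.$$

**Remark 6.** If $B\ge\log^2N$, then $\log N\log2B\le2B\le2\Lambda$. Otherwise $\log 2B\le1+2\log\log N$. Throughout the range of part 2, the two bounds therefore differ by at most $O((\log\log 4N)^{s/d})$. For bounded $B$ they match on this whole range.

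**Comparison with earlier rates** We now specialize to the setting of FBK.

**Corollary 7.** *Let $f\in C^1([0,1]^d)$ be non-affine, and let $K$ be the least integer $K\ge2$ with $\omega_f(1/K)/K\le\varepsilon$. As $\varepsilon\to0$, a one-layer RLIF-SNN attains error $\varepsilon$ with each of the following budgets:*

- *(a) $N=O\big(\sqrt{K^d/\log K}\big)$ and $T=B=O(\log K)$;*
- *(b) $N=O\big(\sqrt{K^d/\log K}\big)$, $B=O(1)$ and $T=O(K^\delta)$, for any fixed $\delta\in(0,1]$;*
- *(c) $N=T=B=O(K^{d/3})$.*

*The constants depend on $f$, $d$ and $\delta$.*

**Remark 8.** Theorem 7 of FBK uses more than $K_0^d$ neurons, where their grid parameter $K_0$ satisfies $K_0\ge K/4$. For a Lipschitz gradient we have $K=O(\varepsilon^{-1/2})$, and the orders compare as follows.

| | Neurons | Latency | Spikes |
|---|---|---|---|
| Nguyen et al. | $\varepsilon^{-d}$ | $1$ | at least $\varepsilon^{-1}$ |
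| FBK | $\varepsilon^{-d/2}$ | $\varepsilon^{-1}$ | at least $\varepsilon^{-1}$ |
| (a) | $\varepsilon^{-d/4}/\sqrt{\log(1/\varepsilon)}$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| (b) | $\varepsilon^{-d/4}/\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-\delta}$ | $1$ |
| (c) | $\varepsilon^{-d/6}$ | $\varepsilon^{-d/6}$ | $\varepsilon^{-d/6}$ |

On $\mathcal H^2$, at the listed latency and spike budget, Theorem 5 shows that the number of neurons has optimal order in (c), and in (b) for small $\delta$. In (a) it is optimal up to a factor $\sqrt{\log\log(1/\varepsilon)}$.

**The role of recurrent connections** The next bounds hold for each individual target and do not involve the number of neurons.

**Theorem 9.** *Let $f\in C([0,1]^d)$, $\operatorname{osc}f=\max f-\min f$, and $\Phi\in\mathcal N(N,T,B)$ for any $N,T,B\ge1$. Then*

$$\|R(\Phi)-f\|_\infty\ge\frac{\operatorname{osc}f}{2\binom{2T+B}{B}}.$$

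*If the first layer has no recurrent connections, that is, $V^1=0$, then*

$$\|R(\Phi)-f\|_\infty\ge\frac{\operatorname{osc}f}{4BT+2}.$$

For $B\le T$ we have $\binom{2T+B}{B}\le(3\mathrm eT/B)^B\le2^{4\Lambda}$. An error that decays like a power of $N$ thus requires $\Lambda\gtrsim\log N$, as assumed in Theorem 4.

The first bound also gives $T+B\gtrsim\log(1/\varepsilon)$ for non-constant $f$. Corollary 7(a) attains this order, whereas the second bound forces $T+B\gtrsim\varepsilon^{-1/2}$ without recurrence. The saving from recurrent connections is therefore exponential.

## 4 Discussion

**Related work** The closest results are those of FBK and of Nguyen et al. (2025). The latter also count the regions of feedforward LIF networks, and Theorem 9 is a count of this kind under a spike budget. Dold and Petersen (2026) transfer approximation bounds between single-spike and multi-spike networks. Kranzlmüller, Esser, and Kutyniok (2026) compare energy demands through region counts.

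Kong et al. (2025) obtain the rate $(Lp^2)^{-s/d}$, up to logarithms, for Heaviside networks with skip connections, depth $L$ and width $p$. These have $Lp$ neurons and no restriction on activity. Nagler (2026) determines the exact Hölder rate for ReLU networks with bounded weights by compressing Taylor coefficients. Uchizawa, Douglas, and Maass (2006) introduced the number of firing gates as a cost for threshold circuits and simulated decision trees with few firings. Uchizawa (2020) gives trade-offs between size, depth and this cost for parity.

Our construction uses bit extraction (Bartlett, Maiorov, and Meir 1998; Yarotsky 2018) and the coding of Taylor coefficients by Kolmogorov and Tikhomirov (1959). Emitting a binary expansion against a halving threshold resembles the few-spike neurons of Stöckl and Maass (2021). Here the threshold arises from the LIF dynamics and is applied to a stored weight.

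The lower bound passes through shattering, as in Yarotsky (2017). Counting all spike patterns would charge $\log(NT/B)$ bits per spike. We reduce this to order $\log(2T/B)$, up to the additive term in Theorem 5, by iterating sample compression (Littlestone and Warmuth 1986) with the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

**Conclusion** For static inputs, recurrent connections allow small networks with logarithmic latency and spike count. Like FBK, we allow arbitrary real parameters. Our weights have a dynamic range exponential in $T$, and we make no claim about noise or about energy costs other than spikes. We do not determine the exact order when $\log N\lesssim\Lambda\ll\log N\log2B$, when $B\gg T$, or in general when $T\gg N$. The second result of FBK, on complexity blowup in continuous time, is not addressed here.

## References

Bartlett, P.; Maiorov, V.; and Meir, R. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.

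Björner, A.; Las Vergnas, M.; Sturmfels, B.; White, N.; and Ziegler, G. 1999. *Oriented Matroids*. Cambridge University Press, 2nd edition.

Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

Dold, D.; and Petersen, P. 2026. Equivalence of approximation by networks of single- and multi-spike neurons. arXiv:2603.13478.

Fono, A.; Boche, H.; and Kutyniok, G. 2026. How to realize efficient Spiking Neural Networks? Workshop paper.

Gärtner, B.; and Welzl, E. 2001. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25.

Kolmogorov, A.; and Tikhomirov, V. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Kong, I.; Chen, J.; Langer, S.; and Schmidt-Hieber, J. 2025. On the expressivity of deep Heaviside networks. arXiv:2505.00110.

Kranzlmüller, M.; Esser, P.; and Kutyniok, G. 2026. Towards an expressivity-normalized energy-demand comparison of ANNs, RNNs, and SNNs. arXiv:2608.29869.

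Littlestone, N.; and Warmuth, M. 1986. Relating data compression and learnability. Manuscript.

Nagler, T. 2026. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Nguyen, D. A.; Araya, E.; Fono, A.; and Kutyniok, G. 2025. Time to spike? Understanding the representational power of spiking neural networks in discrete time. In *ICML*.

Pollack, R.; and Roy, M.-F. 1993. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Stöckl, C.; and Maass, W. 2021. Optimized spiking neurons can classify images with high accuracy through temporal coding with two spikes. *Nat. Mach. Intell.* 3.

Uchizawa, K. 2020. Size, depth and energy of threshold circuits computing parity function. In *ISAAC*.

Uchizawa, K.; Douglas, R.; and Maass, W. 2006. On the computational power of threshold circuits with sparse activity. *Neural Computation* 18.

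Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Yarotsky, D. 2018. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*.

## A Proofs

### Proof of Theorem 4

**Outline** We divide the cube into blocks and describe $f$ on each block by a record of $O(\log N)$ bits. The records are stored in the binary expansions of the recurrent weights. The network digitizes $x$, plays back one weight as a sparse spike train, and evaluates the relevant record by a bounded number of table lookups.

**Definition and Notation** Put $\kappa(\ell)=2-2^{1-\ell}$ and $A(t)=\sum_{\ell=1}^t\kappa(\ell)>0$. Inputs lie in $[0,1]^d$. Binary expansions terminate when possible, except that $1=0.11\ldots$

**Definition 10.** *In a* counting network *with latency $T$, all neurons are silent at time $1$. At time $2\le t\le T$, neuron $i$ fires if and only if its drive*

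$$y_i(t)=c_i+c_i't+c_i''2^{-t}+A(t)\langle w_i,x\rangle+\sum_jJ_{ij}n_j(t)$$

*is nonnegative. Here $n_j(t)$ is the number of spikes of $j$ strictly before $t$, and the coefficients are arbitrary reals. The output is an affine function of the final spike counts.*

**Auxiliary Results**

**Lemma 11.** *A counting network with $n$ neurons and at most $B$ spikes is realized by an RLIF-SNN with $L=1$, $\alpha=\frac12$, $\beta=1$, $a_t\equiv1$, the same latency, $2n+2$ neurons, and at most $2B+2$ spikes.*

*Proof.* For these decay parameters, Definition 1 unrolls to

$$p_i(t)=u_i(0)+tb_i+A(t)\langle W_i,x\rangle+\sum_j\sum_{\tau<t}\big(V_{ij}\kappa(t-\tau)-\delta_{ij}\big)S_j(\tau).$$

Add a start neuron with initial potential $1$ and no input. It fires exactly at $t=1$.

Give every neuron $j$, including the start neuron, a follower $j'$ with $V_{j'j}=1$ and $V_{j'j'}=-\frac12$. Its other incoming weights, its bias and its initial potential are zero. Induction gives $I_{j'}(t)=S_{j'}(t)=S_j(t-1)$ and $u_{j'}(t)=0$.

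For an original neuron $i$, a spike of $j$ at time $t-\ell$ with $\ell\ge1$ now contributes

$$V_{ij}\kappa(\ell)+V_{ij'}\kappa(\ell-1)-\delta_{ij}$$

to $p_i(t)$. This includes $\ell=1$, since $\kappa(0)=0$. We have $2\kappa(\ell)-\kappa(\ell-1)=2$ and $\kappa(\ell)-\kappa(\ell-1)=2^{1-\ell}$. The contribution can therefore be made equal to any function $J+J'2^{-\ell}$.

For an original neuron $j$, take $J=J_{ij}$ and $J'=0$. Set $W_i=w_i$ and $b_i=c_i'$, and choose $u_i(0)$ so negative that $i$ is silent at time $1$ on the whole cube. For the start neuron take $J=c_i+1-u_i(0)$ and $J'=c_i''/2$. Then $p_i(t)-1=y_i(t)$ for $t\ge2$. With $a_t\equiv1$, the decoder computes any affine function of the spike counts. □

The next lemma lets a neuron act at a prescribed time without clock spikes.

**Lemma 12.** *For any $2\le\tau\le T$, a single neuron of a counting network can be made silent at all times $t\ne\tau$, and made to fire at $\tau$ exactly when a prescribed affine function of $x$ and the counts $n_j(\tau)$ is nonnegative.*

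*Proof.* The convex function $\phi(\ell)=2^{-\ell}-1+\frac34\ell$ has $\phi(0)=0$ and $\phi(\pm1)=\frac14$. Hence $\phi\ge\frac14$ at all nonzero integers. Use the admissible drive

$$c+\frac{A(t)}{A(\tau)}\langle w,x\rangle+\sum_jJ_jn_j(t)-\Gamma\phi(t-\tau).$$

The first three terms are bounded for $t\le T$, so a large $\Gamma$ works. □

We call such a neuron a *gate*, and its number of spikes its *value*. A quantity is *available* once it is a fixed affine function of the values of earlier gates.

If $\nu$ bits are available, use $2^\nu$ simultaneous gates, each testing whether all bits match one pattern. This *lookup* takes one step and one spike. Afterwards every real function of those bits is available.

**Lemma 13.** *For $i,j\in[M]$, let $\sigma^{ij}\in\{0,1\}^n$ contain no two consecutive ones. Suppose that among gates $\mathrm{row}_1,\dots,\mathrm{row}_M$ and $\mathrm{col}_1,\dots,\mathrm{col}_M$ at time $t_0$, exactly $\mathrm{row}_i$ and $\mathrm{col}_j$ fire, where $i,j$ depend on $x$. One can add $M$ neurons and gates $G_1,\dots,G_n$, with $G_\ell$ at time $t_0+\ell+1$, such that $G_\ell$ has value $\sigma^{ij}_\ell$. The added neurons and gates together emit twice as many spikes as $\sigma^{ij}$ has ones.*

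*Proof.* Put $w_{ij}=\sum_\ell\sigma^{ij}_\ell2^{-\ell}\in[0,1)$. Add memory neurons $i'\in[M]$, and let

$$\Delta(t)=\sum_{i'}n_{i'}(t)-\sum_\ell n_{G_\ell}(t).$$

Gate $G_\ell$ fires if $\Delta(t_0+\ell+1)\ge1$. Memory neuron $i'$ has drive

$$y_{i'}(t)=\sum_{j'}w_{i'j'}n_{\mathrm{col}_{j'}}(t)-\sum_\ell2^{-\ell}n_{G_\ell}(t)-2^{t_0-t}-\big(1-n_{\mathrm{row}_{i'}}(t)\big)-\Delta(t).$$

No memory neuron fires up to time $t_0$. Write $\sigma=\sigma^{ij}$, extended by zeros. We claim that at time $t=t_0+\ell$, neuron $i$ fires exactly when $\sigma_\ell=1$, gate $G_{\ell-1}$ (if it exists) has value $\sigma_{\ell-1}$, and all other memory neurons are silent.

Assume this for earlier times. Then $\Delta(t)=\sigma_{\ell-1}$, which proves the claim for the gate. For $i'\ne i$ we have $y_{i'}(t)\le w_{i'j}-1<0$. Finally,

$$y_i(t)=\sum_{\ell'\ge\ell-1}\sigma_{\ell'}2^{-\ell'}-2^{-\ell}-\sigma_{\ell-1}.$$

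If $\sigma_{\ell-1}=1$, this is negative, and $\sigma_\ell=0$ by assumption. If $\sigma_{\ell-1}=0$, it is nonnegative exactly when $\sigma_\ell=1$, because the string is finite. □

It remains to specify the records. The counting of Taylor arrays in the next proof is the argument of Kolmogorov and Tikhomirov (1959).

**Lemma 14.** *There are integers $C_1,\mu_0$ with the following property. Let $\mu\ge\mu_0$ and $1\le g\le3\mu$ be integers, and let $f\in C^k([0,1]^d)$. Divide the cube into blocks $U$ of side $2^{-g}$, addressed by the first $g$ binary digits of each coordinate. There are $h\le C_12^{-g}\mu^{-1/d}$, records $\varrho_U\in\{0,1\}^{C_1\mu}$, and a function $F$ such that*

$$|f(x)-F(\xi(x),\varrho_U)|\le C_1h^k\big(\omega_f(h)+h\|f\|_{C^k}\big)\qquad(x\in U).$$

*Here $\xi(x)$ lists the first $C_1\mu$ digits of each coordinate. Moreover, $F$ is a sum of at most $C_1$ functions, each depending on at most $\mu$ of its binary arguments.*

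*Proof.* Assume $f\ne0$. Divide each block into $2^{d\lambda}$ cells of side $h=2^{-g-\lambda}$, with $\lambda$ chosen below, and put

$$\eta=h^k\big(\omega_f(h)+h\|f\|_{C^k}\big).$$

Let $z_1,z_2,\dots$ be the lower corners of the cells of $U$ in lexicographic order. Let $P_U$ be the Taylor polynomial of $f$ of degree $k$ at $z_1$, and put $f_U=f-P_U$. For $|\gamma|\le k$ and $\|y-z\|_\infty\le h$, Taylor's theorem gives

$$\Big|\partial^\gamma f_U(y)-\sum_{|\gamma'|\le k-|\gamma|}\partial^{\gamma+\gamma'}f_U(z)\frac{(y-z)^{\gamma'}}{\gamma'!}\Big|\le C\eta h^{-|\gamma|}.\tag{1}$$

Define the integers $m_{i,\gamma}=\lfloor h^{|\gamma|}\partial^\gamma f_U(z_i)/\eta\rfloor$ for $|\gamma|\le k$. They vanish for $i=1$. Every later corner has an earlier neighbour at distance $h$. By (1), the integers at that neighbour leave only boundedly many possibilities for $(m_{i,\gamma})_\gamma$. Thus the arrays $(m_{i,\gamma})$ of all blocks lie in one set whose elements can be indexed by $C_02^{d\lambda}$ bits, where $C_0$ is a constant integer.

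Choose $\lambda\ge0$ maximal with $(C_0+1)2^{d\lambda}\le\mu/2$. This gives the stated bound on $h$, and also $\log(1/h)=O(\mu)$.

Round the coefficients of $P_U$, in powers of $x-z_1$, to integer multiples of $h^{k+1}\|f\|_{C^k}$, and call the result $\tilde P_U$. Each rounded coefficient is an affine function of $O(\mu)$ bits. The record consists of these bits and the index of the array.

Let $\hat x$ be $x$ truncated to $(k+1)(g+\lambda)$ digits per coordinate, and let $z_i$ be the corner of its cell. Set

$$F=\tilde P_U(\hat x)+\eta\sum_{|\gamma|\le k}m_{i,\gamma}\frac{(\hat x-z_i)^\gamma}{\gamma!\,h^{|\gamma|}}.$$

Since $\|x-\hat x\|_\infty\le h^{k+1}$, we have $|f(x)-f(\hat x)|\le d\eta$. By (1) and the two roundings, $|f(\hat x)-F|\le C\eta$.

Call the array index and the $d\lambda$ digits that locate the cell within its block the *control bits*. There are at most $\mu/2$ of them. The vectors $\hat x-z_1$ and $\hat x-z_i$ are linear in the digits of $x$. Once the control bits are fixed, $F$ is therefore a polynomial of degree at most $k+1$ in the other $O(\mu)$ bits, and this polynomial is the same for every block. For unused array indices, set $F=0$.

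Split those other bits into boundedly many groups of size at most $\mu/(2k+2)$. Each monomial involves at most $k+1$ groups. Collecting monomials by these groups gives boundedly many summands, each depending on at most $\mu$ bits, control bits included. □

**Proof of Theorem 4** Let $M=2^\mu$, $Q=2^a$ and $Z=2^z$, where $\mu\ge\max(\mu_0,d)$, $a\ge1$ and $0\le z\le\mu$. Put

$$g=\lfloor(2\mu+z)/d\rfloor,\qquad \rho=\lceil C_1\mu/a\rceil,$$

and apply Lemma 14. We build a counting network in five consecutive phases.

- **Phase 1 (digitizing).** For each coordinate $x_i$, run $\rho$ rounds. In round $r$, the value $\bar x_i$ of the first $r-1$ base-$Q$ digits is available. Use $Q$ gates at consecutive times, for $v=Q-1,\dots,0$. Gate $v$ fires if $x_i-\bar x_i-vQ^{-r}$ is at least twice the number of earlier spikes in this round. Exactly one gate fires, and it gives the next digit. Every bit of $\xi(x)$ is then a sum of gate values.

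- **Phase 2 (addressing).** The block has an address of $dg\le2\mu+z$ bits. Pad it with zeros and read it as $(i,j,\zeta)\in[M]\times[M]\times[Z]$. Three lookups produce the indicators of $i$, $j$ and $\zeta$.

- **Phase 3 (playback).** Write each record as $\rho$ base-$Q$ digits. Encode digit $v$ by the word of length $Q+1$ whose only one is at position $v+1$. Let $\sigma^{ij}$ concatenate the encoded records at addresses $(i,j,1),\dots,(i,j,Z)$, using any record at an unused address. This string has length $Z\rho(Q+1)$, has $Z\rho$ ones, and has no two consecutive ones. Apply Lemma 13.

- **Phase 4 (selection).** For each $G_\ell$, add a gate that fires if $G_\ell$ has fired and position $\ell$ belongs to record number $\zeta$. Exactly $\rho$ of these gates fire. Each bit of $\varrho_U$ is a fixed sum of their values.

- **Phase 5 (evaluation).** One lookup per summand of $F$, each with at most $M$ gates, makes $F$ available. Take it as the output.

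By Lemma 11, for some constant $C_2\ge1$ we obtain an RLIF-SNN with

$$C_2(M+Z\rho Q)\ \text{neurons},\qquad\text{latency }C_2Z\rho Q,\qquad C_2Z\rho\ \text{spikes},\tag{2}$$

or fewer.

We now fit (2) to the budget. Since $C\log N\le\Lambda\le2N$, a large $C$ makes $N$ as large as needed. Let $M$ and $Q$ be the largest powers of two with $M\le N/(2C_2)$ and $Q\le2T/B$. Then $\mu\asymp\log N$ and $a\ge\Lambda/(2B)$. Using also $\Lambda\le2B\log N$, we get

$$\rho\le(2C_1+2)\frac{B\log N}{\Lambda}\le\frac{B}{4C_2}$$

for large $C$. Let $Z$ be the largest power of two with $Z\rho\le B/(4C_2)$. Then $Z\le N/(4C_2)\le M$ and $C_2Z\rho Q\le T/2\le N/2$. So (2) lies within the budget $(N,T,B)$.

By maximality, $Z\gtrsim\Lambda/\log N$. The cell size in Lemma 14 therefore satisfies

$$h^{-d}\gtrsim2^{dg}\mu\gtrsim M^2Z\mu\gtrsim N^2\Lambda .$$

The theorem follows because $\omega_f$ is nondecreasing and $\omega_f(nh)\le n\,\omega_f(h)$ for $n\in\mathbb N$. □

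**Proof of Corollary 7** Since $f$ is not affine, $\omega_f(h)\ge h\,\omega_f(1)/2>0$ for $0<h\le1$. Hence $K\to\infty$ as $\varepsilon\to0$, and the bound of Theorem 4 is at most $C_fh\,\omega_f(h)$ for some $C_f\ge1$. This is at most $\varepsilon$ as soon as $N^2\Lambda\ge(C_fK)^d$.

For (a) take $T=B=\lceil C\log N\rceil$. For (b) take $T=\lceil N^{\delta/d}\rceil$ and $B=\lceil2Cd/\delta\rceil$. In both cases $C\log N\le\Lambda=O(\log N)$ for large $N$. For (c) take $T=B=N$, so that $\Lambda=N$. □

For Remark 8, recall that FBK choose $K_0\ge\sqrt d/(2\min\{\omega^\dagger(\xi),\theta\})$ with $\xi\theta\le\varepsilon$. Here $\omega^\dagger$ is the generalized inverse of a Euclidean modulus of continuity of the derivative. Then $\omega_f(1/(4K_0))\le\xi$ and $1/(4K_0)\le\theta$, so $K\le4K_0$.

### Proof of Theorem 5

**Outline** Part 2 is immediate from Theorem 4. For part 1 we bound the number of points that the networks can shatter, by describing their spike patterns with few bits. Naming the neuron behind every spike is too expensive. Instead, we describe the patterns on a small sample and fit a predictor to them. Only the neurons on which this predictor errs need to be named afterwards, which makes a larger sample affordable.

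**Definition and Notation** An object is *described by $n$ bits* if it ranges over at most $2^n$ possibilities, given the input points and everything described before. We use $\sum_{i\le r}\binom ni\le(\mathrm en/r)^r$ for $0<r\le n$.

**Auxiliary Results** We need two published facts.

**Lemma 15.**

1. *(Warren 1968; Pollack and Roy 1993) Any $n\ge1$ real polynomials in $v$ variables, of degree at most $\Delta\ge1$, attain at most $(8\mathrm e\Delta n)^v$ sign vectors in $\{-1,0,1\}^n$.*
2. *(Björner et al. 1999, Chapter 3) The set of sign vectors $\{\operatorname{sgn}(X\theta):\theta\in\mathbb R^D\}$ of a real $n\times D$ matrix $X$ is determined by the signs of all its minors.*

The second fact is the statement that the chirotope of an oriented matroid determines its covectors. The next lemma is due to Clarkson (1995) and Gärtner and Welzl (2001).

**Lemma 16.** *Let $\mathcal C_1,\dots,\mathcal C_m\subset\mathbb R^D$ be closed convex polyhedra with a common point. For a list $\mathcal A$ of indices, let $\theta^{\mathcal A}$ be the point of least Euclidean norm in $\bigcap_{q\in\mathcal A}\mathcal C_q$.*

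1. *Every list has a sublist of at most $D$ entries with the same point $\theta^{\mathcal A}$.*
2. *If the $n$ entries of $\mathcal A$ and an index $q$ are independent and uniform in $[m]$, then $\Pr[\theta^{\mathcal A}\notin\mathcal C_q]\le D/(n+1)$.*

*Proof.* By the optimality conditions, $\theta^{\mathcal A}$ is a nonnegative combination of inner normals of active constraints. By Carathéodory's theorem, $D$ of them suffice, and these constraints alone certify optimality. This proves part 1.

In any list of length $n+1$, at most $D$ positions therefore change the point when deleted. If $\theta^{\mathcal A}\notin\mathcal C_q$, the last position of $(\mathcal A,q)$ is one of them. Symmetry gives part 2. □

**Proposition 17.** *Let $N\ge2$ and $1\le B\le T\le N^2$. Suppose that $x_1,\dots,x_m\in[0,1]^d$ are shattered, meaning that the label vectors $\big(H(R(\Phi)(x_q))\big)_{q\in[m]}$, $\Phi\in\mathcal N(N,T,B)$, exhaust $\{0,1\}^m$. Then*

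$$m\le CN^2(\Lambda+\log N\log2B).$$

*Proof.* Put

$$D=N+d+3,\qquad P=ND,\qquad\Lambda^*=\Lambda+\log N\log2B+\log m.$$

We describe the label vector of an arbitrary $\Phi$ by $m/2+O(N^2\Lambda^*)$ bits. First describe its widths and latency by $N+\log T$ bits.

A *raster* is a binary array $\pi(t,i)$, indexed by times and neurons, with at most $B$ ones. Order its entries by time and then by layer. If $\pi$ is the spike pattern on input $x$, unrolling Definition 1 gives

$$p_i(t)-1=\langle\theta_i,z_i(t;x,\pi)\rangle .$$

The vector $\theta_i\in\mathbb R^D$ lists the incoming weights, bias and initial potential of neuron $i$, padded with zeros, and ends in $1$. The vector $z_i(t;x,\pi)$ does not depend on these parameters. It involves only entries of $\pi$ that precede $(t,i)$, and its coordinates are polynomials in $(\alpha,\beta)$ of degree at most $T$. Its last coordinate is $-1-\sum_{\tau<t}\beta^{t-\tau}\pi(\tau,i)<0$.

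Let $\pi_q$ be the raster of $\Phi$ on $x_q$, and write $z_{i,t,q}=z_i(t;x_q,\pi_q)$. For each neuron $i$, the system

$$\pi_q(t,i)=H(\langle\theta,z_{i,t,q}\rangle)\qquad\text{for all }t,q\tag{3}$$

has a solution $\theta\in\mathbb R^D$.

*Step 1: fixing the decay parameters.* Form the matrix whose rows are the vectors $z_i(t;x_q,\pi)$ for all $i,t,q$ and all rasters $\pi$. It has $n\le mNT(NT+1)^B$ rows and at most $(2n+2)^D$ minors. Each minor is a polynomial of degree at most $DT$ in the two variables $\alpha,\beta$.

By Lemma 15(1), the signs of the minors are described by

$$O\big(D(\log m+B\log N)\big)=O(N^2\Lambda^*)$$

bits. Fix in advance one pair $(\alpha,\beta)$ for each attainable sign vector. By Lemma 15(2), the systems (3) remain solvable at this representative. We use it from now on, keeping the rasters $\pi_q$ unchanged.

*Step 2: predictors.* A *predictor* $\hat\theta$ assigns a vector $\hat\theta_i\in\mathbb R^D$ to each neuron. Call $i$ *wrong at $q$* if $\hat\theta_i$ violates (3) at $q$ for some $t$. Let $e_q(\hat\theta)$ be the number of such neurons, and let $\bar e(\hat\theta)$ be its mean over $q\in[m]$.

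Given $\hat\theta$, the wrong neurons and their spike trains determine $\pi_q$. Indeed, go through the entries in order. Look an entry up if its neuron is wrong, and otherwise compute it from the preceding entries.

Suppose $\hat\theta$ is known, and a list $\mathcal A$ of known length $n$ satisfies $\sum_{q\in\mathcal A}e_q(\hat\theta)\le nr$ for a known integer $r\ge1$. Then $\mathcal A$ and its rasters are described by

$$n\big[\log m+\log(N+1)+r\log N+B\log(\mathrm erT/B)\big]\tag{4}$$

bits. The first three terms give the indices, the numbers $e_q$, and the names of the wrong neurons. The last term gives their concatenated spike trains, padded with zeros to length $nrT$, which contain at most $nB$ ones.

Let $\mathcal C_{i,q}$ be the polyhedron of all $\theta$ such that, for every $t$,

$$\langle\theta,z_{i,t,q}\rangle\ge0\ \text{ if }\pi_q(t,i)=1,\qquad\langle\theta,z_{i,t,q}\rangle\le-1\ \text{ if }\pi_q(t,i)=0.$$

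Rescaling a solution of (3) gives a common point of $\mathcal C_{i,1},\dots,\mathcal C_{i,m}$. Taking the least-norm point for each neuron defines a predictor $\hat\theta^{\mathcal A}$, which is determined by $\mathcal A$ and its rasters. For a uniformly random list of length $n$, Lemma 16(2) gives

$$\mathbb E\,\bar e(\hat\theta^{\mathcal A})\le P/(n+1).\tag{5}$$

*Step 3: halving the mean error.* Put $J=\lceil\log B\rceil$ and $r_j=2^{J-j}$ for $0\le j\le J$. We successively describe predictors $\hat\theta^{(j)}$ with $\bar e(\hat\theta^{(j)})\le r_j$.

Let $\hat\theta^{(0)}$ assign the last unit vector to every neuron. It never predicts a spike, so $e_q(\hat\theta^{(0)})\le B\le r_0$.

For $j\ge1$, draw a random list $\mathcal A$ of length $n_j=\lceil3P/r_j\rceil$. Since $r_j\le B\le P$, we have $n_j\le4P/r_j$. By (5), the induction hypothesis and Markov's inequality, each of the conditions

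$$\bar e(\hat\theta^{\mathcal A})\le r_j,\qquad\sum_{q\in\mathcal A}e_q(\hat\theta^{(j-1)})\le6r_jn_j$$

fails with probability at most $\frac13$. Choose a list satisfying both, describe it by (4) with $r=6r_j$, and put $\hat\theta^{(j)}=\hat\theta^{\mathcal A}$.

The total number of bits is at most

$$C\sum_{j=1}^J\frac{P}{r_j}\big(\log m+r_j\log N+\Lambda+B\log(6r_j)\big)\le C'P(\log m+J\log N+\Lambda).$$

Here we used $B\le\Lambda$ and the convergence of $\sum_{i\ge0}2^{-i}(i+1)$. The bound is $O(N^2\Lambda^*)$.

*Step 4: the labels.* We have $\bar e(\hat\theta^{(J)})\le1$. Call $q$ *bad* if $e_q(\hat\theta^{(J)})>16$. There are at most $m/16$ bad indices. The bad set together with its labels has at most $(32\mathrm e)^{m/16}\le2^{m/2}$ possibilities.

Let $\mathcal G$ be the set of the other indices. By Lemma 16(1), for each neuron $i$ at most $D$ elements of $\mathcal G$ determine $\hat\theta_i^{\mathcal G}$. Collect these elements for all neurons, and pad with elements of $\mathcal G$ to obtain a list $\mathcal A$ of length $P$. Then $\hat\theta^{\mathcal A}=\hat\theta^{\mathcal G}$.

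By (4) with $r=16$ and the predictor $\hat\theta^{(J)}$, this list and its rasters are described by $O(N^2\Lambda^*)$ bits. The predictor $\hat\theta^{\mathcal G}$ has no wrong neuron on $\mathcal G$, so all rasters $\pi_q$ with $q\in\mathcal G$ are now determined.

Given these rasters, the outputs on $\mathcal G$ are quadratic polynomials in at most $T+N+1\le3N^2$ decoder parameters. By Lemma 15(1), their signs take another $O(N^2\log2m)$ bits.

All $2^m$ label vectors occur, so $m\le m/2+O(N^2\Lambda^*)$. Writing $\log m=\log(m/N^2)+2\log N$ and absorbing the first term gives the claim. □

**Proof of Theorem 5** It remains to prove part 1. Let $n$ be the least integer for which $n^d$ exceeds the bound in Proposition 17. Let $x_q$ be the centres of the $n^d$ grid cubes of side $1/n$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$. For a small constant $c$, all functions

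$$c\,n^{-s}\sum_q\sigma_q\,\psi\big(n(x-x_q)\big),\qquad\sigma_q\in\{-1,1\},$$

belong to $\mathcal H^s$. If $\mathcal E_s(N,T,B)<cn^{-s}$, their approximants would shatter the points $x_q$. This contradicts Proposition 17. □

### Proof of Theorem 9

Consider the segment from a minimum point $x^0$ of $f$ to a maximum point $x^1$. On it, $f$ attains every value between $\min f$ and $\max f$. If $R(\Phi)$ takes at most $n$ values there, its error is at least $\operatorname{osc}f/(2n)$. The output is determined by the spike pattern of the first layer, so it suffices to count these patterns along the segment.

**General networks** Given the first-layer spikes before time $t$, each first-layer potential at time $t$ is an affine function of the position on the segment. Split the neurons into those with nonnegative slope and those with negative slope. Within each class, the sets of positions at which the neurons fire are nested. Hence the number of firing neurons in a class determines which of them fire.

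By induction on $t$, the whole pattern is determined by $2T$ nonnegative integers with sum at most $B$. There are $\binom{2T+B}{B}$ such sequences.

**Networks with $V^1=0$** We first show that the number of spikes of a first-layer neuron $i$ up to time $t$ is nondecreasing in $\langle W^1_i,x\rangle$. Compare two inputs, and mark the one with the larger inner product by primes. The difference of their currents is some $\delta_t\ge0$. Let $\Delta_t$ be the difference of their spike counts up to and including time $t$, and put $E_t=u'(t)-u(t)+\Delta_t$. Then $E_0=\Delta_0=0$ and

$$E_t=p'(t)-p(t)+\Delta_{t-1}=\beta E_{t-1}+(1-\beta)\Delta_{t-1}+\delta_t .$$

Suppose $E_{t-1},\Delta_{t-1}\ge0$. Then $E_t\ge0$. If $\Delta_{t-1}=0$, this gives $p'(t)\ge p(t)$ and hence $\Delta_t\ge0$. If $\Delta_{t-1}\ge1$, then $\Delta_t\ge0$ because the difference changes by at most one per step. This proves monotonicity.

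Along the segment, the count of neuron $i$ up to time $t$ is thus monotone and integer-valued. Its number of changes is at most the sum of the total spike counts of $i$ at $x^0$ and at $x^1$. Summing over $i$ and $t$ gives at most $2BT$ changes. These counts determine the first-layer pattern, so at most $2BT+1$ patterns occur. □
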